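# Exact Risk of Kernel Regression in Structured Non-IID Settings: Optimal Rates and Efficient Denoising Score Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel ridge regression (KRR) trained on $k$ noisy views of each of $n$ independent signals. Zhang, Shi, Zhang, Liang and Zou bounded its risk from above using a scalar relevance parameter. We prove a two-sided, non-asymptotic formula for the expected risk that holds uniformly in $k$, for any bounded kernel and square-integrable labels. It shows that the signals have their own effective dimension, which can be far smaller than that of the kernel. Additional views can therefore improve the exponent of the learning rate. We determine the resulting minimax rate, which has three regimes and no logarithmic factors. For denoising score learning with Gaussian noise and Matérn kernels, we find the number of views at which KRR reaches the parametric rate, and prove that it then attains the optimal constant.

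## 1 Introduction

The learning curve of kernel ridge regression is well understood for independent samples. Under power-law eigenvalue decay, both its order [11] and its leading constant [10] are known.

Many training sets instead contain several corrupted copies of each underlying signal, as in denoising score matching. Zhang et al. [19] introduced a model for such data, with $n$ signals and $k$ views of each. For eigenvalue decay $\beta$, smoothness $s$ and regularization $\lambda\asymp n^{-\theta}$, $0<\theta<\beta$, their main theorem bounds the excess risk in probability by
$$
n^{o(1)}\Big[\lambda^{\min(s,2)}+\tilde\sigma^2\lambda^{-1/\beta}\Big(\frac{\tilde r}{n}+\frac{1-\tilde r}{nk}\Big)\Big].\tag{1}
$$
Here $\tilde\sigma^2$ is a noise level and $\tilde r$ measures the relevance between two views of one signal.

No matching lower bound accompanies (1). Moreover, when $\tilde r$ is a positive constant, as in their application to diffusion models, the factor $n^{o(1)}$ absorbs the whole effect of $k$. This leaves open how much additional views really help, and whether KRR uses them optimally.

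**Notations.** We write $\lesssim$ and $\asymp$ for inequality and equality up to constants, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. For a random element $Z$ of a Hilbert space, $\|Z\|_{\mathbb P}=(\mathbb E\|Z\|^2)^{1/2}$.

### 1.1 Our Main Results

We replace the scalar $\tilde r$ by a sequence. Let $(\lambda_l,e_l)$ be the eigenpairs of the kernel and $\epsilon$ the regression residual. Let $\sigma_l^2$ be the variance of $\epsilon e_l(g)$, and $q_l\ge0$ its covariance across two views of one signal.

**Theorem (informal statement of Theorems 4.1 and 4.2).** *Let $f_\lambda$ be the population ridge solution. If the noise is nondegenerate, $s\neq2$, and $\sum_{l\le m}q_l\asymp m^\gamma$ with $\gamma\in[0,1]$, then, uniformly in $k$,*
$$
\begin{aligned}
\mathbb ER(\lambda)&=(1+o(1))\Big[\|f_\lambda-f^*\|_\mu^2+\frac1{nk}\sum_l\Big(\frac{\lambda_l}{\lambda_l+\lambda}\Big)^2\big(\sigma_l^2+(k-1)q_l\big)\Big]\\
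&\asymp\lambda^{\min(s,2)}+\frac{\lambda^{-1/\beta}}{nk}+\frac{\lambda^{-\gamma/\beta}}{n}.
\end{aligned}
$$

A constant relevance in (1) corresponds to the worst case $\gamma=1$. Gaussian denoising of bounded signals has $\gamma=0$. The contributions are as follows.

- **Exact risk.** The formula needs no Hölder continuity, sub-Gaussianity or conditional orthogonality. For diffuse noise it remains valid below $\lambda=n^{-\beta}$, down to the scale $(nk)^{-\beta}$ (Theorems 4.1 and 4.2).
- **Minimax rate.** Over Sobolev balls with $\sum_{l\le m}q_l\le rm^\gamma$, the optimal risk is of order $(nk)^{-s\beta/(s\beta+1)}+(r/n)^{s\beta/(s\beta+\gamma)}+n^{-s\beta}$ (Theorem 4.3).
- **Optimal constant.** For each noise mechanism with bounded conditional variance, the local asymptotic minimax risk is at least $\sum_lq_l/n$. We give conditions under which KRR attains it (Theorem 4.4).
- **Denoising.** With Gaussian noise and a Matérn kernel, KRR reaches this optimum at $k=n^{1/\beta+o(1)}$ (Theorem 4.5).

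## 2 Related Works

**Theoretical Analysis of Kernel Regression.** Expanding KRR around the population ridge solution is classical [2, 6]. For independent data, Li, Zhang and Lin [11] found the order of the learning curve, and Li, Gan, Shi and Lin [10] found its leading term. Our treatment of very small $\lambda$ uses the monotonicity argument of [12]. That least squares needs only the lower tail of the sample covariance is also a known principle; see [13].

**Learning under Non-i.i.d. Data.** The closest work is [19]. Ziemann, Tu, Pappas and Matni [20, 21] prove upper bounds for dependent least squares whose leading term involves only second-order statistics, after a burn-in that depends on the block length. Shimizu [14] studies local smoothers under cluster sampling.

In functional data analysis, the transition from a nonparametric rate in $nk$ to the rate $1/n$ is due to Cai and Yuan [1]. It was extended to neural networks in [18], and to spectral algorithms and unequal group sizes by Gupta and Sriperumbudur [5]. In those random-design models the inputs are independent of the signal, which forces $\gamma=0$. Here the inputs may depend on the signal in any way, which produces the other regimes of Theorem 4.3. The estimator for that theorem adapts the multilevel Monte Carlo method of Krieg [8] to noisy, dependent data.

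**Theoretical Analysis for Diffusion Models.** George, Veiga and Macris [3] study the number of noise draws for random features, and Latourelle-Vigeant et al. [9] compute kernel risks with infinitely many draws. Both take the dimension proportional to $n$. In fixed dimension, a regularized empirical score has a nearly parametric rate at a fixed noise level [17]. We treat KRR with finitely many draws in fixed dimension, including the exact constant.

## 3 Theoretical Setup

### 3.1 Structured Non-i.i.d. Data

**Data model.** A signal $x$ has law $\nu$. Given $x$, an observation $(g,y)\in\mathcal G\times\mathbb R^{d'}$ has law $P_x$. We call $(P_x)$ the *channel*. All spaces are standard Borel, and $\mathbb E|y|^2<\infty$. This includes the model of [19], where $g=g(x,u)$ and $(u,y)$ is independent of $x$.

Let $\mu$ be the law of $g$, and put $f^*(g)=\mathbb E[y\mid g]$ and $\epsilon=y-f^*(g)$.

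**Training data generation.** The signals $x_1,\dots,x_n$ are i.i.d. Given the signals, the pairs $(g_{ij},y_{ij})$, $i\le n$, $j\le k$, are independent with laws $P_{x_i}$.

### 3.2 Kernel Ridge Regression in the Structured Setting

Let $K$ be a measurable kernel with separable RKHS $\mathcal H$ and $K(g,g)\le\kappa^2$. Write $K_g=K(g,\cdot)$ and define on $\mathcal H$
$$
T=\mathbb E[K_g\otimes K_g],\quad T_G=\frac1{nk}\sum_{i,j}K_{g_{ij}}\otimes K_{g_{ij}},\quad T_\lambda=T+\lambda,\quad T_{G\lambda}=T_G+\lambda .
$$
The estimator, its population version and its excess risk are
$$
\hat f_\lambda=T_{G\lambda}^{-1}\frac1{nk}\sum_{i,j}y_{ij}K_{g_{ij}},\qquad f_\lambda=T_\lambda^{-1}\mathbb E[yK_g],\qquad R(\lambda)=\|\hat f_\lambda-f^*\|_\mu^2 .
$$
Operators act on each output coordinate, and squared norms are summed over coordinates.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $T$, with eigenfunctions $e_l$ orthonormal in $L^2(\mu)$. Set
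$$
a_l=\frac{\lambda_l}{\lambda_l+\lambda},\qquad \mathcal N(\lambda)=\sum_la_l,\qquad \phi(g)=T_\lambda^{-1/2}K_g .
$$
For $\mu$-almost every $g$, the vector $\phi(g)$ expands in the orthonormal system $(\sqrt{\lambda_l}e_l)$ of $\mathcal H$ with coefficients $\sqrt{a_l}\,e_l(g)$.

### 3.3 Assumptions and Definitions

**Definition 3.1 (Relevance profile).** Let
$$
\sigma_l^2=\mathbb E\big[|\epsilon|^2e_l(g)^2\big],\qquad q_l=\mathbb E\big|\mathbb E[\epsilon e_l(g)\mid x]\big|^2,\qquad \Phi(m)=\sum_{l\le m}q_l,\qquad \Gamma=\sum_lq_l .
$$
By Jensen's inequality, $0\le q_l\le\sigma_l^2$. With $w_l=(\sigma_l^2+(k-1)q_l)/(nk)$, define
$$
\mathcal B(\lambda)=\|f_\lambda-f^*\|_\mu^2,\qquad \mathcal V(\lambda)=\sum_la_l^2w_l,\qquad \bar{\mathcal V}(\lambda)=\sum_la_lw_l .
$$

**Definition 3.2 (Leverage).** Let $A_x=\mathbb E[\phi(g)\otimes\phi(g)\mid x]$ and
$$
\mathcal N_\infty(\lambda)=\operatorname*{ess\,sup}_g\|\phi(g)\|^2,\qquad \mathcal D(\lambda)=\operatorname*{ess\,sup}_x\|A_x\|,\qquad \Delta=\frac{\mathcal D}{n}+\frac{\mathcal N_\infty}{nk}.
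$$

Put $\|f\|_\lambda^2=\|f\|_\mu^2+\lambda\|f\|_{\mathcal H}^2$. Then $\|\phi(g)\|^2$ and $\|A_x\|$ are the suprema of $f(g)^2$ and $\mathbb E[f(g)^2\mid x]$ over $\|f\|_\lambda\le1$. In particular, $a_1\le\mathcal D\le\mathcal N_\infty\le\kappa^2/\lambda$. Testing against unit vectors and applying Cauchy–Schwarz conditionally on $x$ gives, for every square-integrable $Y$,
$$
\mathbb E\big\|\mathbb E[Y\phi(g)\mid x]\big\|^2\le\mathcal D\,\mathbb E|Y|^2.\tag{2}
$$
Taking $Y=\epsilon$ and $\lambda=\lambda_m$ shows that
$$
\Phi(m)\le2\,\mathcal D(\lambda_m)\,\mathbb E|\epsilon|^2.\tag{3}
$$

The following hypotheses are a subset of those in [19]. Only Theorem 4.2 uses them.

**Assumption 3.3.**

- *Eigenvalue decay.* $\lambda_l\asymp l^{-\beta}$ for some $\beta>1$.
- *Embedding index.* $\operatorname{ess\,sup}_g\sum_l\lambda_l^\alpha e_l(g)^2<\infty$ for every $\alpha>1/\beta$.
- *Smoothness.* $f^*=\sum_lc_l\lambda_l^{s/2}l^{-1/2}e_l$ with $|c_l|\asymp1$ and $s>0$.
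- *Noise.* $\mathbb E[|\epsilon|^2\mid g]\le\sigma^2$.

**Example 3.4 (Diffuse noise).** Suppose the law of $g$ given $x$ has density at most $C$ with respect to $\mu$. Then $\mathcal D\le C$, and (3) gives $\Gamma<\infty$.

**Example 3.5 (Partial resampling).** Let $\mu$ be uniform on the torus $\mathbb T^d$. Let $K$ be translation invariant, with Fourier coefficients of order $(1+|j|)^{-\beta d}$ for $j\in\mathbb Z^d$ and $\beta>1$. Its real trigonometric eigenfunctions satisfy $e_l^2\le2$, and $\lambda_l\asymp l^{-\beta}$.

Suppose the signal fixes $d_0$ coordinates of $g$ and the others are drawn uniformly. Parseval's identity in the resampled coordinates and Cauchy–Schwarz in the fixed ones give
$$
\mathcal D\lesssim\sum_{j\in\mathbb Z^{d_0}}\min\{1,\lambda^{-1}(1+|j|)^{-\beta d}\}\lesssim\lambda^{-d_0/(\beta d)}.
$$
By (3), $\Phi(m)\lesssim m^{d_0/d}$.

## 4 Main Results

**Theorem 4.1 (Risk formula).** *Let $0<\lambda\le\lambda_1$ and $\Delta\log(2n\kappa^2/\lambda)\le1/240$. Then*
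$$
\Big|\sqrt{\mathbb ER(\lambda)}-\sqrt{\mathcal B+\mathcal V}\Big|\le16\sqrt{\Delta\,(\mathcal B+\bar{\mathcal V})}.
$$

The factor $\sigma_l^2+(k-1)q_l$ in $\mathcal V$ is the design effect of survey sampling [7], applied to each eigendirection. At fixed $n$, more views can only decrease $\mathcal V$. At a fixed budget $nk$, it is smallest at $k=1$.

Let $b_s(\lambda)=\lambda^{\min(s,2)}$ for $s\ne2$, and $b_2(\lambda)=\lambda^2\log(1/\lambda)$.

**Theorem 4.2 (Learning curve).** *Let Assumption 3.3 hold. Choose $\omega\ge0$ and $\delta\in[0,1]$ such that $k\gtrsim n^\omega$ and $\mathcal D(\lambda)\le\lambda^{-\delta/\beta-o(1)}$. The choice $\omega=0$, $\delta=1$ is always valid. Let $\lambda\asymp n^{-\theta}$, $n\to\infty$ and $\theta_*=\beta\min\{1+\omega,1/\delta\}$.*

*(i) If $0<\theta<\theta_*$ and $\Phi(m)\le rm^\gamma$ for all $m$, where $\gamma\in[0,1]$, then*
$$
\mathbb ER(\lambda)\lesssim b_s(\lambda)+\frac{\sigma^2\lambda^{-1/\beta}}{nk}+\frac{r\lambda^{-\gamma/\beta}}{n},
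$$
*with a constant independent of $k$, $r$ and $\sigma$.*

*(ii) If $0<\theta<\theta_*$, $\Phi(m)\asymp m^\gamma$ for large $m$, and $\mathbb E[|\epsilon|^2\mid g]\ge\sigma_L^2>0$, then, uniformly in $k$,*
$$
\mathbb ER(\lambda)=(1+o(1))(\mathcal B+\mathcal V)\asymp b_s(\lambda)+\frac{\lambda^{-1/\beta}}{nk}+\frac{\lambda^{-\gamma/\beta}}{n}.
$$

*(iii) If $\theta\ge\theta_*$, $\delta=0$, $k\asymp n^\omega$ and $\operatorname{tr}\operatorname{Cov}(y\mid x,g)\ge\sigma_L^2>0$, then $\mathbb ER(\lambda)\ge n^{-o(1)}$.*

Both theorems use $\mathbb E[\epsilon\mid g]=0$ only through $\mathbb E[\epsilon K_g]=0$. They therefore also hold when $f^*$ is the best predictor in the $L^2(\mu)$-closure of $\mathcal H$.

**Remark (Comparison with [19]).** Integrating the definition of their parameter $r_T$ over the test point gives $\sum_la_l^2q_l\le d'r_T\tilde\sigma^2\sum_la_l^2$. If $r_T\le\tilde r$ for all $\lambda$, then taking $\lambda=\lambda_m$ yields $\Phi(m)\lesssim\tilde r\tilde\sigma^2m$. Part (i) with $\gamma=1$ thus gives (1) in expectation and without the factor $n^{o(1)}$.

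Formally $r_T$ may decay with $\lambda$. However, [19] bounds it only by constants, and the proof there has a remainder of order about $(\lambda^{-1/\beta}/n)^{3/2}$ that does not decrease with $k$.

For $\gamma<1$ the gain is polynomial. In Example 3.4 with $1<s<2$, a constant relevance in (1) gives at best $n^{-s\beta/(s\beta+1)}$ for every $k$. Part (i) gives $(nk)^{-s\beta/(s\beta+1)}+1/n$. Under its hypotheses, part (iii) also strengthens their variance lower bound $n^{-o(1)}/k$ to a risk lower bound $n^{-o(1)}$.

We next show that these rates are optimal. Take the kernel of Example 3.5 and scalar labels. Let $\mathcal P(s,r,\gamma)$ be the set of all models $(\nu,(P_x))$ with uniform $\mu$ such that
$$
\sum_l\lambda_l^{-s}\langle f^*,e_l\rangle_\mu^2\le1,\qquad \mathbb E[\epsilon^2\mid g]\le1,\qquad \Phi(m)\le rm^\gamma\ \text{ for all }m .
$$

**Theorem 4.3 (Minimax rate).** *For $s>0$, $r,\gamma\in[0,1]$ and all $n,k\ge1$,*
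$$
\inf_{\hat f}\sup_{\mathcal P(s,r,\gamma)}\mathbb E\|\hat f-f^*\|_\mu^2\asymp\mathcal M:=(nk)^{-\frac{s\beta}{s\beta+1}}+\Big(\frac rn\Big)^{\frac{s\beta}{s\beta+\gamma}}+n^{-s\beta},
$$
*with constants depending only on $s$ and the kernel. The lower bound holds already among models with $g=g(x,u)$ and $(u,y)$ independent of $x$. For $s\le2$ and large $n$, suitably tuned KRR has risk $\lesssim\mathcal M+(n/\log n)^{-s\beta}$ over the class.*

The three terms come from noise in individual views, noise shared by the views of a signal, and regions that no signal visits. KRR is optimal up to constants for every $k$ when $r>0$ is fixed, $s\le2$ and $s\beta+\gamma>1$. This includes all $1<s\le2$.

Optimality also holds for an individual channel. Keep the channel fixed and replace $\nu$ by $(1+h/\sqrt n)\nu$, where $h$ belongs to $\mathcal U_H=\{h:\mathbb Eh(x)=0,\ |h|\le H\}$. A subscript $h$ refers to this perturbed model.

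**Theorem 4.4 (Efficiency).** *Suppose $\mathcal H$ is dense in $L^2(\mu)$ and $\mathbb E[|\epsilon|^2\mid g]\le\sigma^2$. Then $\Gamma\in[0,\infty]$ does not depend on the kernel, and the following hold.*

*(i) For every sequence $k=k_n$, even if the estimators know the channel and observe the signals,*
$$
\sup_{H>0}\ \liminf_{n\to\infty}\ \inf_{\hat f}\sup_{h\in\mathcal U_H}n\,\mathbb E_h\|\hat f-f_h^*\|_{\mu_h}^2\ge\Gamma .
$$

*(ii) Suppose $\Gamma<\infty$, and that $\lambda$, $n\mathcal B(\lambda)$, $\mathcal N(\lambda)/k$ and $\Delta\log(n/\lambda)$ all tend to zero. Then, for every $H$,*
$$
\limsup_{n\to\infty}\ \sup_{h\in\mathcal U_H}n\,\mathbb E_h\|\hat f_\lambda-f_h^*\|_{\mu_h}^2\le\Gamma .
$$

### 4.1 Implication to Denoising Score Learning

Fix $\alpha_t\in(0,1)$ and let
$$
g=\sqrt{\alpha_t}\,x+\sqrt{1-\alpha_t}\,\xi,\qquad y=\xi\sim N(0,I_d),
$$
with $\xi$ independent of $x$. Write $p(g\mid x)$ and $p(g)$ for the conditional and marginal densities. Take the Matérn kernel with $\|f\|_{\mathcal H}^2=\int f\,(1-\nabla^2)^{\beta d/2}f$, where $\beta>1$. Both the inputs and the target are now unbounded, which [19] excludes. We make no spectral or source assumption.

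**Theorem 4.5.** *Suppose $x$ is bounded and not almost surely constant. Let $k\asymp n^\omega$ and $\lambda\asymp n^{-\theta}$, with $\omega\ge0$ and $0<\theta<1+\omega$. Then*
$$
\mathbb ER(\lambda)=(1+o(1))\Big[\mathcal B(\lambda)+\frac{\mathcal W(\lambda)}{nk}+\frac{\Gamma_t}{n}\Big],
$$
*where $\mathcal B(\lambda)=\lambda^{1+o(1)}$, $\mathcal W(\lambda):=\sum_la_l^2\sigma_l^2\asymp\lambda^{-1/\beta}$, and*
$$
\Gamma_t=\frac{\alpha_t}{1-\alpha_t}\,\mathbb E\Big[\big|x-\mathbb E[x\mid g]\big|^2\,\frac{p(g\mid x)}{p(g)}\Big]\in(0,\infty).
$$
*If $\omega<1/\beta$, the best $\theta$ in this range gives risk $(nk)^{-\beta/(\beta+1)+o(1)}\gg1/n$. If $\omega>1/\beta$ and $1<\theta<\min\{\beta\omega,1+\omega\}$, then $n\,\mathbb ER(\lambda)\to\Gamma_t$, and KRR is efficient in the sense of Theorem 4.4.*

The bound of [19] suggests that $k$ stops helping at a value determined by $\alpha_t$ and the kernel, independently of $n$. Here it keeps improving the rate until $k=n^{1/\beta+o(1)}$, at every fixed noise level.

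## 5 Proof Details

**Proof roadmap for Theorem 4.1.** We write $\hat f_\lambda-f^*$ as a deterministic bias, a centered linear statistic and a remainder. The first two have mean square exactly $\mathcal B+\mathcal V$. The difficulty is the remainder, because the residuals need not be centered given the design. Complete proofs are in the appendix.

### 5.1 Key Proof Techniques

Let $W=T_\lambda^{-1/2}(T-T_G)T_\lambda^{-1/2}$.

**Lemma 5.1 (Linearization).** *Let $z(g,y)\in\mathcal H$ be centered and square-integrable, and let $\zeta=\frac1{nk}\sum_{i,j}z(g_{ij},y_{ij})$. Under the hypotheses of Theorem 4.1,*
$$
\|(I-W)^{-1}\zeta-\zeta\|_{\mathbb P}\le15\sqrt\Delta\,\|\zeta\|_{\mathbb P}.
$$

**Step 1: Bound the product directly.** The vector $W\zeta$ is a V-statistic of order two. We apply Hoeffding's decomposition within a signal and again across signals. This divides $\mathcal N_\infty$ by $nk$ rather than $n$, and uses only second moments of $z$.

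**Step 2: Control the lower tail.** Each signal contributes at most $I/n$ to $W$ in the operator order, however dependent its views are. A one-sided Bernstein inequality therefore bounds $(I-W)^{-1}$. Removing one signal separates the exceptional event from that signal's contribution to $\zeta$.

## 6 Conclusion and Limitations

The risk of KRR on repeated noisy views is governed by two effective dimensions, one divided by $nk$ and one by $n$. This gives the exact learning curve, the minimax rate and, for denoising, the optimal constant.

Several questions remain. The ratio asymptotics need $\Delta\bar{\mathcal V}=o(\mathcal B+\mathcal V)$, which we verify for power-law profiles and for denoising. We do not cover $\beta/\delta\le\theta<\beta(1+\omega)$. Theorem 4.3 concerns Sobolev kernels on the torus, and our KRR bound loses a logarithm in its third regime. Theorem 4.5 treats bounded signals at one timestep, and its lower bound on $k$ concerns KRR in the stated range of $\lambda$.

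# Appendix

Appendix A derives the theorems from Lemma 5.1, which is proved in Appendix B. Appendix C states the published results that we use.

## A Detailed Proofs

### A.1 Bias–Variance Decomposition: Proof of Theorem 4.1

For a centered function $z$ of one observation, conditional independence gives
$$
\Big\|\frac1{nk}\sum_{i,j}z(g_{ij},y_{ij})\Big\|_{\mathbb P}^2=\frac{\mathbb E\|z\|^2+(k-1)\,\mathbb E\|\mathbb E[z\mid x]\|^2}{nk}.\tag{4}
$$

Consider one output coordinate and put $b=f^*-f_\lambda$. Since $\mathbb E[\epsilon K_g]=0$ and $\mathbb E[b(g)K_g]=\lambda f_\lambda$, the normal equations read
$$
(I-W)\,T_\lambda^{1/2}(\hat f_\lambda-f_\lambda)=\zeta:=\zeta^\epsilon+\zeta^b,
$$
where
$$
\zeta^\epsilon=\frac1{nk}\sum_{i,j}\epsilon_{ij}\phi(g_{ij}),\qquad \zeta^b=\frac1{nk}\sum_{i,j}\big(b(g_{ij})\phi(g_{ij})-\mathbb E[b\phi]\big).
$$
By (4) and the expansion of $\phi$, we have $\|\zeta^\epsilon\|_{\mathbb P}^2=\bar{\mathcal V}$ and $\mathbb E\|T_\lambda^{-1/2}\zeta^\epsilon\|_\mu^2=\mathcal V$. By (4) and (2), $\|\zeta^b\|_{\mathbb P}^2\le\Delta\mathcal B$.

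Now decompose
$$
\hat f_\lambda-f^*=\big(T_\lambda^{-1/2}\zeta^\epsilon-b\big)+T_\lambda^{-1/2}\big((I-W)^{-1}\zeta-\zeta+\zeta^b\big).
$$
The first term has mean square $\mathcal B+\mathcal V$ in $L^2(\mu)$, because $\zeta^\epsilon$ is centered. Since $\|T_\lambda^{-1/2}v\|_\mu\le\|v\|_{\mathcal H}$, Lemma 5.1 bounds the root mean square of the second by
$$
15\sqrt\Delta\big(\sqrt{\bar{\mathcal V}}+\sqrt{\Delta\mathcal B}\big)+\sqrt{\Delta\mathcal B}\le\sqrt\Delta\big(15\sqrt{\bar{\mathcal V}}+3\sqrt{\mathcal B}\big)\le16\sqrt{\Delta(\mathcal B+\bar{\mathcal V})}.
$$
Here we used $\Delta\le1/(240\log2)<1/160$. Sum the squared estimates over output coordinates and apply the triangle inequality. ∎

### A.2 The Learning Curve: Proof of Theorem 4.2

For $1/\beta<\alpha\le1$ we have $a_l\le(\lambda_l/\lambda)^\alpha$. Hence $\mathcal D\le\mathcal N_\infty\le\lambda^{-1/\beta-o(1)}$, and $\delta=1$ is valid. For $\theta<\theta_*$,
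$$
\Delta\le n^{\theta\delta/\beta-1+o(1)}+n^{\theta/\beta-1-\omega+o(1)}
$$
is polynomially small, so Theorem 4.1 applies for large $n$.

Let $m=\#\{l:\lambda_l\ge\lambda\}\asymp\lambda^{-1/\beta}$. Then $a_l\ge1/2$ for $l\le m$, and $a_l\lesssim2^{-j\beta}$ for $l>2^jm$. It follows that $\sum_la_l\asymp\sum_la_l^2\asymp m$. If $\Phi(m')\le r(m')^\gamma$ for all $m'$, then, since $\gamma\le1<\beta$,
$$
\tfrac14\Phi(m)\le\sum_la_l^2q_l\le\sum_la_lq_l\lesssim\sum_{j\ge0}2^{-j\beta}\Phi(2^{j+1}m)\lesssim rm^\gamma.\tag{5}
$$
The bias satisfies
$$
\mathcal B\asymp\lambda^2\sum_{l\le m}l^{(2-s)\beta-1}+\sum_{l>m}l^{-s\beta-1}\asymp b_s(\lambda).
$$
Finally, $\max\{\sigma_l^2/k,q_l\}\le nw_l\le\sigma_l^2/k+q_l$. This proves (i). Under the hypotheses of (ii) it gives $\mathcal V\asymp\bar{\mathcal V}\asymp m/(nk)+m^\gamma/n$. The relative error in Theorem 4.1 is then $O(\sqrt\Delta)$, which proves (ii).

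For (iii), condition on all signals and inputs. The labels are then independent, so
$$
\mathbb ER(\lambda)\ge\sigma_L^2U(\lambda),\qquad U(\lambda)=\frac1{nk}\,\mathbb E\operatorname{tr}\big(TT_GT_{G\lambda}^{-2}\big).
$$
The function $U$ is nonincreasing. It equals the risk of KRR on the same inputs with independent fair signs as labels, a model with $\mathcal B=0$, $\sigma_l^2=1$ and $q_l=0$. Theorem 4.1 applied to that model gives, for every $0<\theta'<\theta_*$ and large $n$,
$$
U(\lambda)\ge U(n^{-\theta'})\asymp n^{\theta'/\beta-1-\omega}.
$$
Let $\theta'\uparrow\beta(1+\omega)$. ∎

### A.3 The Minimax Rate: Proof of Theorem 4.3

Put
$$
m_*=\min\big\{(nk)^{1/(s\beta+1)},\ (n/r)^{1/(s\beta+\gamma)},\ n\big\}\ge1 .
$$
Then $\mathcal M\asymp m_*^{-s\beta}$, and
$$
\frac m{nk}+\frac{rm^\gamma}n\le2m_*^{-s\beta}\qquad\text{for }m\le m_*.\tag{6}
$$

**Upper bound.** Let $C_1=2^{s\beta+6}$. If $m_*<C_1$, the zero estimator suffices. Otherwise let $J\ge0$ be the largest integer with $2^J\le m_*/C_1$. Form disjoint batches of $n_t=\lfloor n2^{t-J-1}\rfloor\ge n2^{t-J-2}$ signals, for $t=0,\dots,J$. Following the multilevel scheme of [8], set $F_{-1}=0$ and
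$$
F_t=F_{t-1}+\sum_{l\le2^t}e_l\,\frac1{n_tk}\sum_{i\in\text{batch }t}\ \sum_{j\le k}\big(y_{ij}-F_{t-1}(g_{ij})\big)e_l(g_{ij}).
$$
Given the earlier batches, the mean of $F_t$ is the projection of $f^*$ onto $e_1,\dots,e_{2^t}$. To bound its variance, split $y-F_{t-1}=\epsilon+(f^*-F_{t-1})$. Use (4) for the first part. For the second, use Jensen's inequality within each signal and $\sum_{l\le2^t}e_l^2\le2^{t+1}$. With $R_t=\mathbb E\|F_t-f^*\|_\mu^2$, this and (6) give
$$
\begin{aligned}
R_t&\le\lambda_{2^t}^s+\frac2{n_t}\Big(\frac{2^t}k+r2^{t\gamma}\Big)+\frac{2^{t+2}}{n_t}R_{t-1}\\
&\le C\,2^{(J-t)(s\beta+1)}m_*^{-s\beta}+2^{-s\beta-2}R_{t-1}.
\end{aligned}
$$
Iterating from $R_{-1}\le\lambda_1^s$ yields $R_J\lesssim m_*^{-s\beta}$.

**KRR.** For $s\le2$ we have $(1-a_l)^2\le(\lambda/\lambda_l)^s$, so $\mathcal B\le\lambda^s$. Take $\lambda=\lambda_m$ with $m=\lfloor\min\{m_*,cn/\log n\}\rfloor$. Since $\mathcal N_\infty\le2\mathcal N\lesssim m$, Theorem 4.1 applies for small $c$ and large $n$. The claim follows from (5) and (6).

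**Lower bound.** Divide the torus into $m=M^d$ equal cubes, with $4m_*\le m\lesssim m_*$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $|\psi|\le1/2$. Let $\psi_p$ be its copy on cube $p$, rescaled in the argument only. For $v\in\{\pm1\}^m$, put
$$
f_v=\varepsilon\sum_pv_p\psi_p,\qquad \varepsilon=c_1m^{-s\beta/2}.
$$
Disjointness of supports gives $\|f_v\|_{H^a}\lesssim\varepsilon M^a$ for integer $a\ge0$, and interpolation extends this to all $a\ge0$. The norm defining the class is equivalent to that of $H^{s\beta d/2}$. Thus $f_v$ satisfies the smoothness constraint for small $c_1$.

The signal is $x=(p,z)$, where $p$ is a uniform cube and $z\in[-1,1]$ satisfies $\mathbb E[z\mid p]=\varepsilon v_p$. Given $x$, draw $g$ uniformly from cube $p$, and then $y\in\{\pm1\}$ with mean $z\psi_p(g)$. Then $\mu$ is uniform, $f^*=f_v$, and $\mathbb E[\epsilon^2\mid g]\le1$.

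Because $\int\psi=0$, the label is a fair sign independent of $x$. We can therefore write $g=g(x,u)$, where $u$ consists of $y$ and an independent uniform variable.

We choose the law of $z$ according to which term attains $m_*$. Let $v,v'$ differ in one coordinate.

*Case 1: $m_*=n$.* Take $z=\varepsilon v_p$, so that $\Phi=0$. The two experiments agree unless some signal falls in the altered cube. Their total variation distance is at most $n/m\le1/4$.

*Case 2: $m_*=(nk)^{1/(s\beta+1)}$.* Take the same $z$. The cubes and inputs have the same law under $v$ and $v'$. Each label in the altered cube contributes $O(\varepsilon^2)$ to the Kullback–Leibler divergence. The divergence of the observed data is thus $\lesssim nk\varepsilon^2/m\le c_1^2$.

*Case 3: $m_*=(n/r)^{1/(s\beta+\gamma)}$.* Let $\tau^2=rm^{\gamma-1}\le1$. Then $\varepsilon^2/\tau^2\le c_1^2m/n\le1/4$ for small $c_1$. Take $z\in\{\pm\tau\}$ with conditional mean $\varepsilon v_p$. Since $\mathbb E[\epsilon e_l(g)\mid x]=(z-\varepsilon v_p)\,m\langle\psi_p,e_l\rangle_\mu$,
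$$
q_l\le\tau^2\sum_p\langle\sqrt m\,\psi_p,e_l\rangle_\mu^2 .
$$
The functions $\sqrt m\,\psi_p$ are orthogonal with norm at most one. Bessel's inequality gives $q_l\le\tau^2$ and $\sum_lq_l\le\tau^2m$. Hence $\Phi(m')\le\tau^2\min\{m',m\}\le r(m')^\gamma$ for all $m'$. The channel does not depend on $v$, so the divergence of the data is at most that of the signals. The latter is $\lesssim(n/m)\,\varepsilon^2/\tau^2\le c_1^2$.

For small $c_1$, Pinsker's inequality makes the total variation distance at most $1/2$ in every case. Given $\hat f$, estimate $v_p$ by the sign of $\langle\hat f,\psi_p\rangle_\mu$. Each wrong sign contributes at least $\varepsilon^2\|\psi\|_{L^2}^2/m$ to the loss. Lemma C.2 now gives a risk $\gtrsim\varepsilon^2\asymp\mathcal M$. ∎

### A.4 Efficiency: Proof of Theorem 4.4

Define $Q:L^2(\nu)\to L^2(\mu;\mathbb R^{d'})$ by $Qh=\mathbb E[\epsilon h(x)\mid g]$. Then $\|Q\|\le\sigma$, $Q1=0$, and $Q^*F=\mathbb E[\langle\epsilon,F(g)\rangle\mid x]$. The $e_l$ are complete, so $\Gamma=\|Q\|_{\rm HS}^2$, which does not involve the kernel.

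Put $\eta=H/\sqrt n$. By Bayes' formula, $d\mu_h/d\mu\in[1-\eta,1+\eta]$ and
$$
f_h^*-f^*=\frac{n^{-1/2}Qh}{1+n^{-1/2}\mathbb E[h\mid g]}=n^{-1/2}Qh+O(\eta^2)=O(\eta).\tag{7}
$$
The error terms are uniform in $g$ and $h\in\mathcal U_H$, because $|Qh|\le\sigma H$.

**(i)** Choose bounded, centered, orthonormal $h_1,\dots,h_J\in L^2(\nu)$. After an orthogonal change of basis, the $Qh_p$ are orthogonal, and $\sum_p\|Qh_p\|_\mu^2$ is unchanged. Discard the indices with $Qh_p=0$. Let $h=\sum_pt_ph_p$, where the $t_p\in[-b,b]$ are independent with the prior of Lemma C.3. Take $H=b\sum_p\|h_p\|_\infty$.

The likelihood ratio of the full sample is $\prod_i(1+h(x_i)/\sqrt n)$. Its Fisher information for $t_p$ is therefore at most $1/(1-\eta)$, whatever $k$ is. Define
$$
\hat t_p=\langle\sqrt n(\hat f-f^*),Qh_p\rangle_\mu/\|Qh_p\|_\mu^2 .
$$
By (7) and Bessel's inequality,
$$
\sqrt n\,\|\hat f-f_h^*\|_\mu\ge\Big(\sum_p\|Qh_p\|_\mu^2(\hat t_p-t_p)^2\Big)^{1/2}-O(n^{-1/2}).
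$$
Apply Lemma C.3 to each $t_p$, conditionally on the others. The lower limit in (i) is then at least $\sum_p\|Qh_p\|_\mu^2/(1+\pi^2/b^2)$. Let $b\to\infty$, and let the $h_p$ exhaust an orthonormal basis of the centered subspace consisting of bounded functions.

**(ii)** We have $(1-\eta)T_\lambda\preceq T_{h,\lambda}\preceq(1+\eta)T_\lambda$, so $\Delta_h\le\Delta/(1-\eta)$. By Theorem 4.1 it suffices to show, uniformly in $h$, that $n\bar{\mathcal V}_h\le\Gamma+o(1)$ and $n\mathcal B_h\to0$.

The perturbed residual is $\epsilon-(f_h^*-f^*)$. Using (4), (7) and (2),
$$
n\bar{\mathcal V}_h\le\frac{1+\eta}{1-\eta}\Big[\frac{C\mathcal N}{k}+\big(\sqrt\Gamma+C\eta\sqrt{\mathcal D}\big)^2\Big]=\Gamma+o(1),
$$
because $\eta^2\mathcal D\le H^2\Delta\to0$.

For the bias, let $F=f_h^*$. Let $F_\lambda$ and $F_{\lambda,h}$ be its population ridge approximations under $\mu$ and $\mu_h$, and put $v=F_{\lambda,h}-F_\lambda$. Subtracting their first-order conditions, tested against $v$, gives
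$$
\|v\|_{\mu_h}^2+\lambda\|v\|_{\mathcal H}^2=\int\langle F-F_\lambda,v\rangle\,d(\mu_h-\mu)\le\eta\,\|F-F_\lambda\|_\mu\|v\|_\mu .
$$
Hence $\mathcal B_h\lesssim\|F-F_\lambda\|_\mu^2=\|S_\lambda F\|_\mu^2$, where $S_\lambda$ is the contraction with $S_\lambda e_l=(1-a_l)e_l$. By (7),
$$
\sqrt n\,\|S_\lambda F\|_\mu\le\sqrt{n\mathcal B}+H\|S_\lambda Q\|_{\rm HS}+O(n^{-1/2}).
$$
Finally, $\|S_\lambda Q\|_{\rm HS}^2=\sum_l(1-a_l)^2q_l\to0$ by dominated convergence. ∎

### A.5 Denoising Score Learning: Proof of Theorem 4.5

Write $v=1-\alpha_t$ and $\varrho=\sqrt{2v\log(1/\lambda)}$. Constants may depend on $d$, $\beta$, $\alpha_t$ and $\nu$. Fix a smooth cutoff $0\le\chi\le1$ supported in the unit ball and equal to one near the origin. We have
$$
f^*(g)=\frac{g-\sqrt{\alpha_t}\,\mathbb E[x\mid g]}{\sqrt v},\qquad \epsilon=-\sqrt{\frac{\alpha_t}{v}}\,\big(x-\mathbb E[x\mid g]\big).
$$
Thus $\epsilon$ is bounded. Each derivative of $\mathbb E[x\mid g]$ is a constant multiple of a posterior cumulant of $x$, and so is bounded too. Uniformly in $x$, both $\log p(g\mid x)$ and $\log p(g)$ equal
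$$
-|g|^2/(2v)+O(1+|g|).\tag{8}
$$

**Signal dimension and leverage.** The space $\mathcal H$ contains $C_c^\infty$, so it is dense in $L^2(\mu)$. The operator $Q$ has integral kernel $\epsilon\,p(g\mid x)/p(g)$, and therefore $\Gamma=\Gamma_t$. This is finite by (8), and positive because $x$ is not constant.

Splitting at $|g|=C\varrho$ with $C$ large and using (8),
$$
\mathbb E[f(g)^2\mid x]\le e^{C'(1+\varrho)}\|f\|_\mu^2+\kappa^2\|f\|_{\mathcal H}^2\,\mathbb P(|g|>C\varrho\mid x)\le e^{C'(1+\varrho)}\|f\|_\lambda^2 .
$$
So $\mathcal D\le\lambda^{-o(1)}$. Since $\mathcal N_\infty\le\kappa^2/\lambda$ and $\theta<1+\omega$, the quantity $\Delta$ is polynomially small.

**Upper bound on $\mathcal N$.** Fourier inversion and Cauchy–Schwarz give, for every $a>0$,
$$
\|F\|_\infty^2\lesssim a^{-1/\beta}\big(\|F\|_{L^2(\mathbb R^d)}^2+a\|F\|_{\mathcal H}^2\big).
$$
Let $p_-(g)$ be the minimum of $p$ on the unit ball around $g$. Take $F=\chi(\cdot-g)f$ and $a=\lambda/p_-(g)$. Multiplication by $\chi$ is bounded on $\mathcal H$, so $\|\phi(g)\|^2\lesssim\lambda^{-1/\beta}p_-(g)^{1/\beta-1}$. By (8), $\int p\,p_-^{1/\beta-1}<\infty$. Hence $\mathcal W\lesssim\mathcal N\lesssim\lambda^{-1/\beta}$.

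**Lower bound on $\mathcal W$.** On the unit cube, $p$ and $\mathbb E[|\epsilon|^2\mid g]$ are continuous and positive. Place in it $J\asymp\lambda^{-1/\beta}$ disjoint smooth bumps $\psi_j$ of width $C\lambda^{1/(\beta d)}$, normalized in $L^2(\mu)$. For large $C$, scaling gives $\lambda\|\psi_j\|_{\mathcal H}^2\le1$.

Since $(1-a_l)^2\le\lambda/(4\lambda_l)$, we have $\|S_\lambda\psi_j\|_\mu\le1/2$, and thus $\sum_la_l^2\langle e_l,\psi_j\rangle_\mu^2\ge1/4$. Bessel's inequality on the cube gives $\sigma_l^2\gtrsim\sum_j\langle e_l,\psi_j\rangle_\mu^2$. Therefore $\mathcal W\gtrsim J$.

**Upper bound on $\mathcal B$.** The function $f_\lambda$ minimizes $\|f^*-f\|_\mu^2+\lambda\|f\|_{\mathcal H}^2$. Compare it with $f=f^*\chi(\cdot/(C\varrho))$. The derivative bounds and the Gaussian tail give
$$
\mathcal B+\lambda\|f_\lambda\|_{\mathcal H}^2\lesssim\lambda\varrho^{d+2}.\tag{9}
$$

**Lower bound on $\mathcal B$.** Work with the first output coordinate, and let $b=f^*-f_\lambda$ and $L=(1-\nabla^2)^{\beta d/2}$. Let $\psi$ be the translate of $\chi/\int\chi$ to $g_0=(\varrho,0,\dots,0)$. The first-order condition $\int b\psi p=\lambda\int f_\lambda L\psi$ gives
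$$
\int f^*L\psi=\int b\,\big(L\psi+\lambda^{-1}p\,\psi\big).
$$
The function $L\psi$ is a translate of a fixed Schwartz function of integral one. The left side is therefore $\varrho/\sqrt v+O(1)$.

By (9), $|b(g)|\lesssim|g|+\varrho^{1+d/2}$, so the region $|g-g_0|>\sqrt\varrho$ contributes $o(1)$ to the right side. On the remaining ball, (8) gives $p=\lambda^{1+o(1)}$ uniformly. By Cauchy–Schwarz with weight $p$, that ball contributes at most $\sqrt{\mathcal B}\,\lambda^{-1/2-o(1)}$. Together with (9), this gives $\mathcal B=\lambda^{1+o(1)}$.

**Conclusion.** We have $\sum_la_l^2q_l\to\Gamma_t$ and $\mathcal W\to\infty$. Hence $\mathcal V=(1+o(1))(\mathcal W/(nk)+\Gamma_t/n)$ and $\bar{\mathcal V}\lesssim\mathcal V$. Theorem 4.1 gives the risk formula.

Its first two terms balance at $\theta=(1+\omega)\beta/(\beta+1)$, which is less than one exactly when $\omega<1/\beta$. If instead $1<\theta<\min\{\beta\omega,1+\omega\}$, then $n\mathcal B\to0$ and $\mathcal N/k\to0$. So $n\,\mathbb ER(\lambda)\to\Gamma_t$, and Theorem 4.4 applies. ∎

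## B Concentration Lemmas

**Lemma B.1.** *Let $(B_i,\eta_i)_{i\le m}$ be i.i.d., where $B_i$ is a centered, uniformly bounded, self-adjoint operator and $\eta_i$ is a centered square-integrable vector. Their averages satisfy*
$$
\|\bar B\bar\eta\|_{\mathbb P}\le3\sqrt{\|\mathbb EB_1^2\|/m}\;\|\bar\eta\|_{\mathbb P}+m^{-3/2}\|B_1\eta_1\|_{\mathbb P}.
$$

*Proof.* Put $c=\|\mathbb EB_1^2\|^{1/2}\|\eta_1\|_{\mathbb P}$ and write
$$
m^2\bar B\bar\eta=\sum_{i<j}(B_i\eta_j+B_j\eta_i)+\sum_i\big(B_i\eta_i-\mathbb E[B_1\eta_1]\big)+m\,\mathbb E[B_1\eta_1].
$$
Each term of the first sum is centered given either of its two pairs, so these terms are orthogonal. Each has norm at most $2c$, and the sum has norm at most $\sqrt2\,mc$. The second sum has norm at most $\sqrt m\,\|B_1\eta_1\|_{\mathbb P}$. For the last term, $\langle v,\mathbb E[B_1\eta_1]\rangle=\mathbb E\langle B_1v,\eta_1\rangle\le c$ for every unit vector $v$. Conclude using $\|\eta_1\|_{\mathbb P}=\sqrt m\,\|\bar\eta\|_{\mathbb P}$. ∎

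**Proof of Lemma 5.1.** Let $A=\mathbb EA_x=TT_\lambda^{-1}$, $M=n\Delta=\mathcal D+\mathcal N_\infty/k$ and $\Lambda=2\kappa^2/\lambda\ge2$. Since $1/2\le\|A\|\le\mathcal D$, we have $1/(2n)\le\Delta<1/160$, and in particular $n>80$.

Write $W=\frac1n\sum_iW_i$ and $\zeta=\frac1n\sum_i\zeta_i$, where
$$
W_i=A-\frac1k\sum_j\phi(g_{ij})\otimes\phi(g_{ij}),\qquad \zeta_i=\frac1k\sum_jz(g_{ij},y_{ij}).
$$
The pairs $(W_i,\zeta_i)$ are i.i.d. and centered. Moreover,
$$
W_i\preceq I,\qquad \mathbb EW_i^2\preceq\frac{k-1}k\,\mathbb EA_x^2+\frac1k\,\mathbb E\big[\|\phi\|^2\phi\otimes\phi\big]\preceq MA.\tag{10}
$$

*Step 1.* Condition on $x=x_1$ and put
$$
B_j=\phi(g_{1j})\otimes\phi(g_{1j})-A_x,\qquad z_x=\mathbb E[z\mid x],\qquad \eta_j=z(g_{1j},y_{1j})-z_x .
$$
Then $\|B_j\|\le\mathcal N_\infty$ and $\|\mathbb E[B_j^2\mid x]\|/k\le\mathcal D\mathcal N_\infty/k\le M^2/4$. Also,
$$
W_1\zeta_1=(A-A_x)\zeta_1-\bar Bz_x-\bar B\bar\eta .
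$$
We bound the three terms in turn.

- Since $\|A-A_x\|\le\mathcal D$, the first has norm at most $M\|\zeta_1\|_{\mathbb P}$.
- By conditional independence, the second has norm at most $\frac M2\|z_x\|_{\mathbb P}$.
- By Lemma B.1 applied conditionally, the third has norm at most $(\frac32M+\mathcal N_\infty/k)\|\bar\eta\|_{\mathbb P}\le\frac52M\|\bar\eta\|_{\mathbb P}$.

As $\|z_x\|_{\mathbb P}^2+\|\bar\eta\|_{\mathbb P}^2=\|\zeta_1\|_{\mathbb P}^2$, we obtain $\|W_1\zeta_1\|_{\mathbb P}\le4M\|\zeta_1\|_{\mathbb P}$. Applying Lemma B.1 across signals, with (10), gives
$$
\|W\zeta\|_{\mathbb P}\le(3\sqrt\Delta+4\Delta)\|\zeta\|_{\mathbb P}\le7\sqrt\Delta\,\|\zeta\|_{\mathbb P}.\tag{11}
$$

*Step 2.* Let $\Omega=\{W\preceq I/2\}$ and $Z=(I-W)^{-1}\zeta-\zeta=(I-W)^{-1}W\zeta$. On $\Omega$ we have $\|Z\|\le2\|W\zeta\|$. On every outcome, $I-W\succeq\lambda T_\lambda^{-1}\succeq I/\Lambda$, so $\|Z\|\le\Lambda\|\zeta\|$.

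Since $W_i/n\preceq I/4$, the event $\Omega^c$ is contained, for each $i$, in
$$
\mathcal E_i=\Big\{\lambda_{\max}\Big(\frac1n\sum_{i'\ne i}W_{i'}\Big)>\frac14\Big\},
$$
which is independent of $\zeta_i$. Apply Lemma C.1 with $L=1/n\le2\Delta$, $V=\Delta A$ and $t=1/4$. Since $\operatorname{tr}A/\|A\|\le\Lambda$,
$$
\mathbb P(\mathcal E_i)\le4\Lambda e^{-1/(40\Delta)}\le4\Lambda(n\Lambda)^{-6}.
$$
Using $\|\zeta\|^2\le\frac1n\sum_i\|\zeta_i\|^2$ and $\|\zeta_i\|_{\mathbb P}^2=n\|\zeta\|_{\mathbb P}^2$,
$$
\mathbb E\big[\|Z\|^2\mathbf 1_{\Omega^c}\big]\le4n\Lambda^3(n\Lambda)^{-6}\|\zeta\|_{\mathbb P}^2\le\frac1{2n}\|\zeta\|_{\mathbb P}^2\le\Delta\|\zeta\|_{\mathbb P}^2 .
$$
Together with (11), this gives $\|Z\|_{\mathbb P}\le15\sqrt\Delta\,\|\zeta\|_{\mathbb P}$. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Bernstein inequality; [15, Theorem 7.7.1]).** *Let $X_i$ be finitely many independent, centered, self-adjoint matrices with $X_i\preceq LI$ and $\sum_i\mathbb EX_i^2\preceq V$. For $t\ge\|V\|^{1/2}+L/3$,*
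$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)>t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).
$$

The bound extends to Hilbert–Schmidt operators with trace-class $V$. Indeed, compress by finite-rank projections $\Pi\uparrow I$ whose ranges contain a top eigenvector of $V$. Then $(\Pi X_i\Pi)^2\preceq\Pi X_i^2\Pi$, and the events for the compressed sums increase to the event above.

**Lemma C.2 (Assouad; [16, Theorem 2.12]).** *Let $(P_v)$ be indexed by $v\in\{\pm1\}^m$. If $P_v$ and $P_{v'}$ are within total variation distance $1/2$ whenever $v$ and $v'$ differ in one coordinate, then every estimator of $v$ has expected Hamming error at least $m/4$ for some $v$.*

**Lemma C.3 (van Trees; [4]).** *Consider positive densities that depend smoothly on $t\in[-b,b]$, with centered score and Fisher information at most $I_0$. Under the prior density $b^{-1}\cos^2(\pi t/(2b))$, every estimator satisfies $\mathbb E(\hat t-t)^2\ge(I_0+\pi^2/b^2)^{-1}$.*
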